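# NONLINEAR PRINCIPAL COMPONENTS ON BOUNDED DOMAINS WITH CONTINUOUS BOUNDARY: A SHORT EXISTENCE PROOF

Claude

*Autonomous unpublished manuscript*

> We give a short, self-contained proof of Salinelli's existence theorem for nonlinear principal components. If a random vector has a density bounded above and away from zero on a bounded domain with continuous boundary, its nonlinear principal transformations exist and form an orthonormal basis, and their variances tend to zero. The proof compares a function with its mean over a shifted ball. This one estimate replaces both stages of the usual compactness argument, and neither Rellich's theorem nor the spectral theorem is assumed. The strict inequality between the first two variances in the original statement is false, and we prove the theorem with a weak inequality in its place. Finally, for uniform distributions on planar horns, we show that Salinelli's moment generating function criterion holds in only one direction in general, and in both for log-concave profiles.

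*AMS subject classifications.* Primary 62H25; secondary 35J20, 46E35.

*Key words and phrases.* Nonlinear principal components, Sobolev spaces, Neumann problem, moment generating function.

## 1. Introduction

Let $\mathbf X$ be a random vector with values in a domain (a connected open set) $\Omega\subset\mathbf R^n$. Its classical principal components are obtained by successively maximizing the variance of $\psi(\mathbf X)$ over linear functions $\psi$ with gradient of unit length. Salinelli (1998) admitted all Sobolev functions with $\mathbf E|\nabla\psi(\mathbf X)|^2=1$ and called the resulting variables *nonlinear principal components* (NLPCs). His main result, Theorem 2 of that paper together with the basis property stated after it, gives a complete sequence of NLPCs when $\Omega$ is bounded with continuous boundary and the density lies between two positive constants.

His proof quotes the compactness of the imbedding $H^1(\Omega)\to\mathscr L^2(\Omega)$ and applies the spectral theorem to a Green operator. Antoci (2003) and Chen, Hansen and Scheinkman (2009) treat more general densities, again through compact imbeddings.

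Most of the difficulty lies in the compactness, because a domain with continuous boundary can have cusps and need not admit an $H^1$ extension operator. The result is classical; see Agmon (1965), Nečas (1967) and Edmunds and Evans (1987). The proofs known to us have two stages. An inequality first controls a function near the boundary by its gradient and its values on an inner region. A separate compactness theorem then handles the inner region. The work closest to ours is Gol'dshtein and Ramm (2001), which also covers rougher domains. It combines a one-dimensional inequality, a family of intermediate Lipschitz domains, Rellich's theorem on each of them and a diagonal argument.

Here the two stages become one. Locally, whether or not we are near the boundary, a function $u$ differs in $\mathscr L^2$ by at most $2t\|\nabla u\|$ from its mean over a small ball shifted inward by $t$. Along a weakly null sequence these means tend to zero pointwise and boundedly. Dominated convergence then gives the compactness, and direct minimization gives the NLPCs.

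The ingredients are not ours. The translation estimate in Lemma 3 is standard [see Brezis (2011), Proposition 9.3]. Shifting inward before averaging is the usual way to prove that functions smooth up to the boundary are dense [see Adams (1975), Chapter III]. The use of dominated convergence is the familiar argument that square integrable kernels define compact operators. The successive minimization is that of Courant and Hilbert (1989). Our contribution is to combine them so that no interior compactness theorem is needed.

Section 2 contains the whole proof. Section 3 shows that the inequality $\lambda_1^*>\lambda_2^*$ in the original statement must be weakened. Section 4 is independent of the others and corrects Salinelli's Theorem 10 on unbounded domains.

## 2. Definition and existence of NLPCs

In this section $\Omega$ is a bounded domain with *continuous boundary* in the usual sense. That is, each $p\in\partial\Omega$ has an open neighborhood $U$ such that, in suitable orthonormal coordinates $x=(x',x_n)$,

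$$
\Omega\cap U=\{x\in U:\ x_n>\gamma(x')\}
$$

with $\gamma$ continuous. The density $f$ of $\mathbf X$ vanishes outside $\Omega$ and satisfies

$$
0<c_1\le f\le c_2\quad\text{on }\Omega. \tag{1}
$$

We write $m$ for Lebesgue measure and $\|\cdot\|_V$ for the unweighted norm of $\mathscr L^2(V)$. We also put

$$
\langle u,v\rangle_0=\int_\Omega uvf\,dx,\qquad \langle u,v\rangle_1=\int_\Omega \nabla u\cdot\nabla v\,f\,dx,
$$

with associated norm $\|\cdot\|_0$ and seminorm $\|\cdot\|_1$. By (1), the sum of these two forms gives an equivalent Hilbert norm on the Sobolev space $H^1=H^1(\Omega)$. Let $\dot H^1=\{u\in H^1:\langle u,1\rangle_0=0\}$.

**DEFINITION 1** [Salinelli (1998)]. Given $\varphi_1,\dots,\varphi_{j-1}$, the variable $\varphi_j(\mathbf X)$ is a $j$th NLPC of $\mathbf X$ if $\varphi_j$ solves

$$
\begin{aligned}
&\text{maximize} && \|\psi\|_0^2\\
&\text{subject to} && \psi\in\dot H^1,\quad \|\psi\|_1=1,\quad \langle\psi,\varphi_s\rangle_0=0\quad(1\le s<j).
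\end{aligned} \tag{2}
$$

A number $\lambda$ is a *characteristic value*, with *eigenfunction* $\varphi\in\dot H^1\setminus\{0\}$, if

$$
\langle\varphi,h\rangle_0=\lambda\langle\varphi,h\rangle_1\qquad\forall h\in\dot H^1. \tag{3}
$$

Both sides of (3) vanish for constant $h$, so (3) extends to all $h\in H^1$. For a uniform density it is the weak form of $-\lambda\Delta\varphi=\varphi$ with the Neumann boundary condition.

**THEOREM 2.** *Let $\Omega$ be a bounded domain with continuous boundary and assume (1). There are numbers $\lambda_1^*\ge\lambda_2^*\ge\cdots>0$ tending to zero and functions $\varphi_1,\varphi_2,\ldots\in\dot H^1$ with the following properties.*

(i) *$\varphi_j$ is an eigenfunction for $\lambda_j^*$, and $\varphi_j(\mathbf X)$ is a $j$th NLPC with variance $\lambda_j^*$.*

(ii) *$\dot H^1$ is a Hilbert space under $\langle\cdot,\cdot\rangle_1$, with orthonormal basis $\{\varphi_j\}$. The constant $1$ and the functions $\varphi_j/\sqrt{\lambda_j^*}$ form an orthonormal basis of $\mathscr L^2(\Omega)$ under $\langle\cdot,\cdot\rangle_0$.*

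(iii) *There are no other characteristic values, real or complex. The eigenspace of a characteristic value $\lambda$ is spanned by the finitely many $\varphi_j$ with $\lambda_j^*=\lambda$.*

We first prove two lemmas. The first comes straight from the definition of the weak gradient.

**LEMMA 3.** *Let $V$ be open, and suppose that $V+h\subset\Omega$ for every $h$ on the segment $[a,b]\subset\mathbf R^n$. Then, for $u\in H^1$,*

$$
\|u(\cdot+b)-u(\cdot+a)\|_V\le|b-a|\,\|\nabla u\|_\Omega .
$$

PROOF. Let $\zeta\in C_c^\infty(V)$. For $0\le s\le1$ put $h_s=a+s(b-a)$ and

$$
F(s)=\int_V u(x+h_s)\zeta(x)\,dx=\int_\Omega u(y)\zeta(y-h_s)\,dy.
$$

Since $\zeta(\cdot-h_s)$ is a test function on $\Omega$,

$$
F'(s)=-\int_\Omega u(y)\,(b-a)\cdot\nabla\zeta(y-h_s)\,dy=\int_\Omega (b-a)\cdot\nabla u(y)\,\zeta(y-h_s)\,dy.
$$

Hence $|F(1)-F(0)|\le|b-a|\,\|\nabla u\|_\Omega\|\zeta\|_V$. Take the supremum over $\|\zeta\|_V\le1$. □

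**LEMMA 4.** *If $(u_k)$ is bounded in $H^1$ and tends weakly to zero in $\mathscr L^2(\Omega)$, then $\|u_k\|_\Omega\to0$.*

PROOF. For each $p\in\overline\Omega$ there are $r>0$ and a unit vector $\xi$ such that $V=\Omega\cap B(p,r)$ satisfies

$$
\overline V+t\xi\subset\Omega\qquad(0<t\le r). \tag{4}
$$

If $p\in\Omega$, take $\overline{B(p,2r)}\subset\Omega$ and any $\xi$. If $p\in\partial\Omega$, take $\overline{B(p,2r)}\subset U$ and let $\xi$ be the direction of increasing $x_n$; then (4) holds because $x_n\ge\gamma(x')$ on $\overline V$. Finitely many such sets $V$ cover $\Omega$, so it suffices to prove that $\|u_k\|_V\to0$.

Fix $t\in(0,r]$. The set in (4) is compact, so some ball $B$ with center $t\xi$ and radius at most $t$ satisfies $V+B\subset\Omega$. For $u\in H^1$ and $h\in B$, Lemma 3 applied on $[0,t\xi]$ and on $[t\xi,h]$ gives $\|u-u(\cdot+h)\|_V\le2t\|\nabla u\|_\Omega$. Averaging over $h\in B$, by Jensen's inequality and Fubini's theorem, we get

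$$
\|u-Au\|_V\le2t\,\|\nabla u\|_\Omega,\qquad\text{where}\quad Au(x)=\frac1{mB}\int_{x+B}u(y)\,dy. \tag{5}
$$

Let $M$ bound $\|u_k\|_\Omega$ and $\|\nabla u_k\|_\Omega$. For every $x\in V$, weak convergence gives $Au_k(x)\to0$, and the Cauchy–Schwarz inequality gives $|Au_k(x)|\le M(mB)^{-1/2}$. Thus $\|Au_k\|_V\to0$ by dominated convergence. Now (5) yields $\limsup_k\|u_k\|_V\le2tM$, and $t$ is arbitrarily small. □

PROOF OF THEOREM 2. Put $v_0=1$ and $\mu_0=0$. Suppose that $v_0,\dots,v_{j-1}\in H^1$ are orthonormal for $\langle\cdot,\cdot\rangle_0$ and satisfy

$$
\langle v_s,h\rangle_1=\mu_s\langle v_s,h\rangle_0\qquad\forall h\in H^1. \tag{6}
$$

Let $W_j$ be the closed, nonzero subspace of $H^1$ defined by $\langle u,v_s\rangle_0=0$ for $0\le s<j$, and put

$$
\mu_j=\inf\{\|u\|_1^2:\ u\in W_j,\ \|u\|_0=1\}.
$$

A minimizing sequence is bounded in $H^1$, so it has a subsequence $(u_k)$ converging weakly to some $v_j\in W_j$. Lemma 4 applied to $u_k-v_j$ gives $\|v_j\|_0=1$. By weak lower semicontinuity, $\|v_j\|_1^2=\mu_j$.

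The form $\langle\cdot,\cdot\rangle_1-\mu_j\langle\cdot,\cdot\rangle_0$ is nonnegative on $W_j$ and vanishes at $(v_j,v_j)$. By the Cauchy–Schwarz inequality it vanishes at $(v_j,h)$ for all $h\in W_j$. By (6) it also vanishes at $(v_j,v_s)$ for $s<j$. So (6) holds for $s=j$, and the induction continues.

The $\mu_j$ are nondecreasing because the $W_j$ decrease. Also $\mu_1>0$, because $v_1$ is not constant and $\Omega$ is connected. By Bessel's inequality and (1), $v_j\to0$ weakly in $\mathscr L^2(\Omega)$. If the $\mu_j$ were bounded, Lemma 4 would contradict $\|v_j\|_0=1$. Hence $\mu_j\to\infty$.

For $j\ge1$ put $\lambda_j^*=1/\mu_j$ and $\varphi_j=\sqrt{\lambda_j^*}\,v_j$. By (6), the $\varphi_j$ are eigenfunctions and are orthonormal for $\langle\cdot,\cdot\rangle_1$. By the definition of $\mu_j$,

$$
\|u\|_0^2\le\lambda_j^*\|u\|_1^2\qquad\forall u\in W_j, \tag{7}
$$

with equality at $u=\varphi_j$. This proves (i).

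Since $W_1=\dot H^1$, (7) with $j=1$ shows that $\|\cdot\|_1$ is equivalent to the $H^1$ norm on this closed subspace, and hence complete. Suppose that $u\in\dot H^1$ has $\langle u,\varphi_j\rangle_1=0$ for all $j$. By (6) it lies in every $W_j$, so (7) forces $u=0$. Thus $\{\varphi_j\}$ is a basis of $\dot H^1$. It follows that the span of $v_0,v_1,\dots$ is dense in $H^1$, and therefore in $\mathscr L^2(\Omega)$. This proves (ii).

Finally, let $\lambda$ and $\varphi$, possibly complex, satisfy (3). Taking $h=\varphi_j$ and using (6), we obtain $(\lambda_j^*-\lambda)\langle\varphi,\varphi_j\rangle_1=0$. The expansion of $\varphi$ therefore contains only those $\varphi_j$ with $\lambda_j^*=\lambda$. There are finitely many, since the $\lambda_j^*$ are positive and tend to zero. This proves (iii). □

## 3. An example: the uniform distribution on the square

Salinelli's statement has $\lambda_1^*>\lambda_2^*$, from which he infers that the first NLPC is unique up to sign. Both assertions can fail.

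Let $\mathbf X$ be uniform on $(0,1)^2$; centering it would change nothing. The functions $\cos(i\pi x)\cos(j\pi y)$, $i,j\ge0$, form an orthogonal basis of $\mathscr L^2$. Integration by parts shows that the nonconstant ones satisfy (3) with

$$
\lambda=\frac1{\pi^2(i^2+j^2)}.
$$

Eigenfunctions for distinct characteristic values are orthogonal, so this list is complete. Hence $\lambda_1^*=\lambda_2^*=\pi^{-2}$, in agreement with formula (11) of Salinelli (1998). The weak inequality in Theorem 2 is therefore necessary.

## 4. Unbounded domains

Let $g:[0,\infty)\to(0,\infty)$ be decreasing and continuously differentiable, with bounded derivative and $\int_0^\infty g=1$. Let $\mathbf X$ be uniform on the horn

$$
\Omega=\{(x,y):x>0,\ 0<y<g(x)\}.
$$

Definition 1 applies without change. Adams and Fournier (1971) showed that the imbedding $H^1\to\mathscr L^2$ is compact exactly when

$$
\lim_{x\to\infty}\frac{g(x+\varepsilon)}{g(x)}=0\qquad\forall\varepsilon>0. \tag{8}
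$$

Theorem 10 of Salinelli (1998) asserts that (8) is equivalent to the finiteness on $\mathbf R^2$ of the moment generating function (m.g.f.) of $\mathbf X$. Its proof of the converse implication applies the ratio test with a bound established only along a subsequence. In fact, the two conditions differ as the ratio test differs from the root test.

**THEOREM 5.** *For horns as above, the following hold.*

(i) *Condition (8) implies that the m.g.f. is finite everywhere.*

(ii) *The converse holds if the limit in (8) exists for every $\varepsilon>0$, and in particular if $g$ is log-concave.*

(iii) *For some $g$ the m.g.f. is finite everywhere, but (8) fails and $\mathbf X$ has no first NLPC.*

PROOF. The second coordinate of $\mathbf X$ is bounded. So the m.g.f. is finite everywhere if and only if $\int_0^\infty g(x)e^{tx}\,dx<\infty$ for all $t>0$. Fix $\varepsilon>0$ and put $a_k=g(k\varepsilon)$. By monotonicity,

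$$
\varepsilon a_{k+1}e^{tk\varepsilon}\le\int_{k\varepsilon}^{(k+1)\varepsilon}g(x)e^{tx}\,dx\le\varepsilon a_ke^{t(k+1)\varepsilon}.
$$

The condition thus says that $\sum a_kz^k$ has infinite radius of convergence, that is, $a_k^{1/k}\to0$. If $a_{k+1}/a_k$ has a limit, then $a_k^{1/k}$ has the same limit. For log-concave $g$ the ratio in (8) is nonincreasing, so its limit exists. This proves (i) and (ii).

For (iii), take $g=ce^{-q}$, where $c$ is a normalizing constant and

$$
q(x)=\int_0^x\bigl(e^{-s}+s\max\{\sin\sqrt s,0\}\bigr)\,ds.
$$

Then $q'$ is continuous and $0<q'(x)\le1+x$. The substitution $s=r^2$ shows that $q(x)\ge c'x^2$ for large $x$, with $c'>0$. Hence $g$ satisfies our assumptions and the m.g.f. is finite everywhere.

The interval $I_k=[(2k-1)^2\pi^2,(2k)^2\pi^2]$ has length $L_k=(4k-1)\pi^2$, and $q$ increases by less than $1$ on it. Thus $\max_{I_k}g\le e\min_{I_k}g$, and (8) fails for $\varepsilon=1$.

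Let $x_k$ be the left endpoint of $I_k$. Define $w_k(x,y)=\sin(2\pi(x-x_k)/L_k)$ for $x\in I_k$, and $w_k=0$ elsewhere. This bounded Lipschitz function belongs to $H^1$. For every constant $b$ we have $\int_{I_k}(w_k-b)^2\,dx\ge L_k/2$, so

$$
\frac{\operatorname{Var}w_k(\mathbf X)}{\mathbf E|\nabla w_k(\mathbf X)|^2}\ge\frac{(L_k/2)\min_{I_k}g}{(2\pi/L_k)^2(L_k/2)\max_{I_k}g}\ge\frac{L_k^2}{4\pi^2e}\longrightarrow\infty .
$$

Centering and normalizing the $w_k$ shows that the supremum in (2) is infinite for $j=1$. □

## 5. Discussion

The proof of Theorem 2 needs no extension operator, cutoff function, smooth approximation in $H^1$ or auxiliary Lipschitz domain. It also avoids the compactness criteria of Arzelà–Ascoli and Kolmogorov–Riesz, and it constructs no Green operator. The Poincaré inequality, which is (7) for $j=1$, comes out as a consequence.

The boundary enters only through the segment property (4), which Fraenkel (1979) showed to be equivalent to continuity of the boundary. We have therefore simplified the proof without enlarging the class of domains. The radius of the ball in (5) may be far smaller than the shift $t$. This is harmless because $k$ tends to infinity while $t$ is fixed, and it is why arbitrarily sharp cusps need no separate treatment.
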